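# Score them all at once: Ridge leverage scores in nearly linear time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kernel ridge regression (KRR) on $n$ samples can be compressed to a small dictionary of columns of the kernel matrix, but finding that dictionary is expensive. Alaoui and Mahoney [1] showed that $\widetilde O(d)$ columns suffice, where $d$ is the *effective dimension*, if they are drawn according to their ridge leverage scores (RLS). Calandriello, Lazaric and Valko [5] estimate these scores from the dictionary itself. Their algorithm, SQUEAK, builds the dictionary in a single pass and takes $\widetilde O(nd^3)$ time [6]. Musco and Musco [14] reach $\widetilde O(nd^2)$ by recursive halving, and Rudi et al. [17] reduce the factor $n$ for bounded kernels when only the dictionary is needed. These methods use $\widetilde O(nd)$ kernel evaluations, which is optimal for KRR [10]. However, every score costs them a quadratic form in $d$ variables, so the arithmetic exceeds the number of evaluations by a polynomial factor. With explicit features, a random projection removes this factor [8]. With a kernel it does not, because the score is a small difference of two large numbers. Dereziński, Musco and Yang [7] avoid the factor when solving KRR, at the price of reading all $n^2$ entries, and sketching methods [20] apply only to particular kernels.

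The estimator of SQUEAK compares each point only with the dictionary. In this paper we ask what that economy costs: *can the kernel values between points outside the dictionary, which do not appear in the estimator, help to compute it?* We show that $\widetilde O(d)$ such values per point reduce the amortized cost of a score from quadratic to nearly linear in $d$. As a result, for any kernel, an accurate dictionary, constant-factor estimates of all $n$ RLS, and the Nyström regression weights can be computed in $\widetilde O(nd+d^\omega)$ time, where $\omega$ is the exponent of matrix multiplication. A single-pass variant keeps the guarantees of SQUEAK and takes $\widetilde O(nd+d^3)$ time. Conversely, evaluating the estimator equally fast without the extra values would detect triangles polynomially faster than matrix multiplication.

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $A_{IJ}$ for a submatrix, with a dot standing for all indices. Arithmetic is exact, and one kernel evaluation costs one unit of time. We fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ time. Inversion and Cholesky factorization of positive definite matrices then have the same cost. Throughout, $\varepsilon,\delta\in(0,1/2]$.

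**Kernel regression.** The kernel matrix $K\in\mathbb R^{n\times n}$ is an arbitrary positive semidefinite (PSD) matrix. For the analysis only, we write $K=\Phi^\top\Phi$, with columns $\phi_i\in\mathbb R^n$, and $C_t=\sum_{i\le t}\phi_i\phi_i^\top$. Points with $K_{ii}=0$ play no role and are discarded. Given labels $y$ and $\mu>0$, the KRR weights are $\widehat w=(K+\mu I)^{-1}y$.

**Nyström approximation.** Let $S$ be a list of indices, with repetitions allowed, and let $\Lambda$ be a positive diagonal matrix of the same length. Their *residual* is

$$R=K-K_{\cdot S}(K_{SS}+\Lambda)^{-1}K_{S\cdot}=\Phi^\top\big(I+\Phi_S\Lambda^{-1}\Phi_S^\top\big)^{-1}\Phi. \tag{1}$$

The two forms agree by the Woodbury identity. The entry $R_{ii}$ is also the posterior variance at point $i$ of a Gaussian process observed on $S$ with noise variances $\Lambda$.

A *dictionary* is a set $S$ with weights $\nu_j>0$. Given $\gamma>0$, we associate with it the operator $\widehat C=\sum_{j\in S}\nu_j\phi_j\phi_j^\top$, the noise levels $\Lambda_{jj}=\gamma/\nu_j$, and the regularized Nyström approximation $\widetilde K=K-R$.

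**Ridge leverage scores.** The RLS of point $i$ among the first $t$ points is $\tau_{t,i}=\phi_i^\top(C_t+\gamma I)^{-1}\phi_i$, and $d_{\rm eff}(\gamma)_t=\sum_{i\le t}\tau_{t,i}$ is nondecreasing in $t$. We set

$$\tau_i=\tau_{n,i},\qquad d=1+d_{\rm eff}(\gamma)_n,\qquad \kappa=2+\operatorname{Tr}(K)/\gamma .$$

The notation $\widetilde O$ hides powers of $\log(n\kappa/(\varepsilon\delta))$. If $K_{ii}\le1\le\gamma$, then $\kappa\le n+2$. The *score* that a dictionary assigns to point $i$ is

$$s_i=\frac{R_{ii}}{\gamma}=\frac1\gamma\Big(K_{ii}-K_{iS}(K_{SS}+\Lambda)^{-1}K_{Si}\Big)=\phi_i^\top(\widehat C+\gamma I)^{-1}\phi_i . \tag{2}$$

This is the estimator of [5, Eq. 5], up to a constant and the provisional insertion of the newest point.

**Definition 1.** A dictionary is *$\varepsilon$-accurate at time $t$* if $\pm(\widehat C-C_t)\preceq\varepsilon(C_t+\gamma I)$. When the time is omitted, $t=n$.

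The following facts are standard [1, 14]. All proofs are in the appendix.

**Proposition 1.** *An $\varepsilon$-accurate dictionary satisfies*

$$\frac{\tau_i}{1+\varepsilon}\le s_i\le\frac{\tau_i}{1-\varepsilon},\qquad 0\preceq K-\widetilde K\preceq\frac{\gamma}{1-\varepsilon}K(K+\gamma I)^{-1}.$$

*If each point is kept independently with probability $p_i\ge\min\{1,q\tau_i\}$ and given weight $1/p_i$, the result is $\varepsilon$-accurate with probability at least $1-2ne^{-q\varepsilon^2/3}$.*

The matrix inequality is the *$\gamma$-approximation* property of [5]. Even after the inverse in Eq. 2 has been computed, each score costs $|S|^2$ operations. The next section removes this cost.

## 3 Ridge leverage scores without a solve per point

Let $|S|\le m$ and let $B$ be a block of at most $m$ points. Forming $R_{BB}$ requires a matrix product. Applying it to a vector takes only $O(m^2)$ time, since

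$$R_{BB}\,v=K_{BB}\,v-K_{BS}\big((K_{SS}+\Lambda)^{-1}(K_{SB}\,v)\big). \tag{3}$$

For a full block this is $O(m)$ per point. As in Freivalds' test [11], the off-diagonal entries of $K_{BB}$ make the cancellation happen inside a matrix–vector product. We use Eq. 3 in two ways: **1)** to estimate every score, and **2)** to find the few points of a stream that deserve an exact score.

**1) Estimation of all scores.** Probing $R_{BB}$ with random signs gives an unbiased estimate of its diagonal [4]. Its variance is too large when the points of the block are strongly correlated. We remove these correlations in all blocks at once by conditioning on a few random points, which we call *pins*, and we estimate the removed part separately.

Suppose that $1\le m\le n$ and that upper bounds $u_i\ge R_{ii}$ are known. The estimator has three steps.

- **Pin.** Draw $r$ uniformly from $\{0,\dots,m-1\}$, and a list $T$ of $r$ independent uniform indices. Let $G=R_{TT}+\operatorname{diag}(u_j)_{j\in T}$ and $R'=R-R_{\cdot T}G^{-1}R_{T\cdot}$. Compute $F$ with $FF^\top=G^{-1}$.
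- **Split.** Cut a uniformly random permutation of $[n]$ into blocks of size $m$, the last possibly smaller. Let $B(i)$ be the block containing $i$.
- **Probe.** Draw independent uniform sign vectors $z\in\{\pm1\}^n$ and $\xi\in\{\pm1\}^r$, and set

$$X_i=\big(R_{iT}F\xi\big)^2+z_i\sqrt{u_i}\sum_{j\in B(i)}R'_{ij}\frac{z_j}{\sqrt{u_j}}. \tag{4}$$

**Lemma 1.** *Let $\overline X_i$ be the average of $k$ independent probes that share the same pins and blocks. Then, for every $i$,*

$$\mathbb E\,\overline X_i=R_{ii},\qquad \operatorname{Var}\overline X_i\le\frac{4\,u_iR_{ii}}{k}.$$

*All $n$ averages can be computed in $O(knm+m^\omega)$ time.*

The variance bound involves neither $m$ nor the spectrum of $K$. Separating a low-rank part before probing is the idea behind Diag++ [3], but here one set of pins serves every block and controls every entry in relative terms. The analysis adapts the telescoping argument of the pinning lemma [13, 16]. Starting from $u_i=K_{ii}$ and feeding the estimates back as new upper bounds gives the following result.

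**Theorem 1.** *Let $|S|\le m\le n$ and $\kappa_S=2+\sum_{j\in S}K_{jj}/\Lambda_{jj}$. With probability $1-\delta$, one can compute numbers $\widehat R_i$ satisfying $|\widehat R_i-R_{ii}|\le\varepsilon R_{ii}$ for all $i\in[n]$ in time*

$$O\Big(\big(nm/\varepsilon^{2}+(nm+m^\omega)\log\kappa_S\big)\log\frac{2n\log_2\kappa_S}{\delta}\Big).$$

No accuracy is required of $S$. In particular, the theorem computes the posterior variances of any Gaussian process to relative error, at an amortized cost nearly linear in the number of observations. Applying it along a decreasing sequence of regularizers, as in [17], solves the batch problem.

**Theorem 2.** *For any PSD matrix $K$ and any $\gamma>0$, each of the following can be computed with probability $1-\delta$, without knowing $d$.*

**(1)** *An $\varepsilon$-accurate dictionary with $\widetilde O(d/\varepsilon^2)$ points, in time $\widetilde O(nd+d^\omega)$.*

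**(2)** *All $n$ scores $\tau_i$ up to a factor $1\pm\varepsilon$, in time $\widetilde O(nd/\varepsilon^4+(d/\varepsilon^2)^\omega)$.*

**(3)** *For $\mu\ge\gamma$, a vector $w$ with $\|w-\widehat w\|\le(2\gamma/\mu+\varepsilon)\|\widehat w\|$, in time $\widetilde O(nd+d^\omega)$. It lies within $\varepsilon\|\widehat w\|$ of the Nyström weights $\widetilde w=(\widetilde K+\mu I)^{-1}y$ of a $\frac12$-accurate dictionary.*

**(4)** *If $K_{ii}\le1\le\gamma$ for all $i$, a $\frac12$-accurate dictionary with $\widetilde O(d)$ points, in time $\widetilde O(nd/\gamma+d^\omega)$.*

Write $d_\mu=1+d_{\rm eff}(\mu)_n$. Taking $\gamma=\varepsilon\mu$ in **(3)** gives relative error $3\varepsilon$ in time $\widetilde O(nd_\mu/\varepsilon+(d_\mu/\varepsilon)^\omega)$, because $d\le d_\mu/\varepsilon$. Fernández, Woodruff and Yasuda [10, Thms. 3.1 and 3.3] proved that relative error $O(\varepsilon)$ requires $\Omega(nd_\mu/\varepsilon)$ kernel evaluations, on instances with $n=\Omega((d_\mu/\varepsilon)^2)$. They noted that the known running time was larger by a factor $\widetilde O(d_\mu/\varepsilon)$. Theorem 2 closes this gap up to logarithms on that range, even with $\omega=3$.

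**2) Sequential sampling.** A single-pass algorithm cannot draw pins from points it has not seen. It also does not need most scores, since most points are rejected on arrival. We therefore draw the randomness first and search for the points that will be accepted.

Each point receives an independent integer $g_i\ge0$ with $\mathbb P(g_i\ge h)=2^{-h}$, and it is accepted if $q2^{g_i}s_i\ge1$. For a buffer $B$ of upcoming points, define

$$A_{ij}=\frac q\gamma\,2^{(g_i+g_j)/2}R_{ij},\qquad i,j\in B,$$

where $R$ is the residual of the current dictionary. The accepted points are the diagonal entries of size at least one of a PSD matrix that Eq. 3 applies quickly. This turns sampling into a search for large entries, as in precision sampling [2]. The following lemma gives a group test for them.

**Lemma 2.** *Let $A$ be PSD of size at most $n$, and let $z$ be a uniform sign vector. Then $\mathbb P(z^\top Az\ge\max_iA_{ii})\ge1/2$, and $\mathbb P(z^\top Az>2\ell\operatorname{Tr}A)\le2ne^{-\ell}$ for all $\ell>0$.*

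---

**Algorithm 1** The SKIM algorithm

**Input:** stream of points, parameters $\gamma,q,\ell$. **Output:** dictionaries $\mathcal I_1,\dots,\mathcal I_n$.

1. Set $S=\emptyset$ and $b=1$.
2. While unprocessed points remain:
   1. Fill the buffer $B$ with the next $b$ unprocessed points, or all that remain. Draw $g_i$ for each newly read point.
   2. Let $t=\text{SEARCH}(B)$. If nothing is returned, discard $B$ and start the next iteration.
   3. Discard the points of $B$ that precede $t$.
   4. EXPAND: compute $s_t$ by Eq. 2. Move $t$ to $S$, with the least weight $\nu_t\in\{1,2,4,\dots\}$ such that $q\nu_ts_t\ge1$.
   5. SHRINK: while some $j\in S$ has $q\nu_js_j<1$ under the current dictionary, take the smallest such $j$ and double $\nu_j$. Remove $j$ if now $\nu_j>2^{g_j}$.
   6. Set $b=\max\{b,|S|\}$.

SEARCH($J$), for an interval $J$ of the buffer:

1. Draw $\ell$ fresh sign vectors $z$. If $z^\top A_{JJ}z<1$ for all of them, return nothing.
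2. If $|J|=1$, return its element.
3. Search the first half of $J$. If that returns nothing, search the second half. Return the result.

---

Here $\mathcal I_t$ is the dictionary after the first $t$ points have been processed. EXPAND and SHRINK are versions of the steps of SQUEAK with one copy per point and dyadic weights, and their accuracy analysis follows [6, 12]. The new ingredient is SEARCH.

**Theorem 3.** *Fix a stream of $n$ points. Run Alg. 1 with $\ell=\lceil c\log(2n/\delta)\rceil$ and $q=\ell/\varepsilon^2$, where $c$ is a sufficiently large absolute constant, and let $m=qd$. With probability $1-\delta$:*

**(1)** *For every $t$, the dictionary $\mathcal I_t$ is $\varepsilon$-accurate at time $t$, and hence gives a $\gamma$-approximation of the kernel matrix of the first $t$ points.*

**(2)** *For every $t$, $|\mathcal I_t|=O(q(1+d_{\rm eff}(\gamma)_t))$. The algorithm holds $O(m)$ points and $O(m^2)$ numbers, and evaluates the kernel $O(nm)$ times, always on points it holds.*

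**(3)** *The total time is $O(nm\ell)+\widetilde O(m^3)$.*

The dictionary size is that of SQUEAK, and it again adapts to the effective dimension. The price of the speed-up is a delay: $\mathcal I_t$ is known once at most $O(m)$ further points have been read.

Both uses of Eq. 3 rely on the block $K_{BB}$. The last result shows that this would be hard to avoid. Its proof hides a graph in a small perturbation of the identity, a device also used in [15].

**Proposition 2.** *Suppose an algorithm reads only the columns $K_{\cdot S}$ and the diagonal of $K$, and approximates all scores in Eq. 2 within a factor $2$, with probability $1-\delta$, in time $\widetilde O(n|S|+|S|^\omega)$. Then triangles in $N$-vertex graphs can be detected with high probability in time $\widetilde O(N^{3-1/(\omega-1)})$.*

For every $\omega>2$ this exponent is strictly smaller than $\omega$, because $(3-\omega)(\omega-1)=1-(\omega-2)^2<1$. An algorithm using only schoolbook multiplication would detect triangles in time $\widetilde O(N^{5/2})$.

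## 4 Discussion

| Method | Time | Output | Single pass |
|---|---|---|---|
| SQUEAK [5, 6] | $nd^3$ | dictionary | Yes |
| Musco and Musco [14] | $nd^2$ | dictionary, scores, weights | No |
| Rudi et al. [17]$^*$ | $nd^2/\gamma$ | dictionary | No |
| Dereziński et al. [7] | $n^2+d^\omega$ | weights, to high precision | No |
| **Theorem 2 (1)–(3)** | $nd+d^\omega$ | dictionary, scores, weights | No |
| **Theorem 2 (4)**$^*$ | $nd/\gamma+d^\omega$ | dictionary | No |
| **SKIM** | $nd+d^3$ | dictionary | Yes |

*Table 1: Running times at constant accuracy, without logarithmic factors. Starred rows assume $K_{ii}\le1\le\gamma$.*

Table 1 compares the methods that apply to general kernels. The factor $nd^2$ in earlier work is the cost of multiplying an $n\times d$ matrix by a $d\times d$ matrix. Fast multiplication lowers it to $nd^{\omega-1}$, and rectangular algorithms lower it further. To our knowledge, they do not reach $\widetilde O(nd)$ for any polynomial relation between $n$ and $d$. Our methods never form this product. With schoolbook arithmetic they are nearly linear in the number of kernel evaluations as soon as $n\ge d^2$. Accelerated randomly pivoted Cholesky [9] also reads a block of entries among candidate columns, but it still forms an explicit factor, at cost $nm^2$ for $m$ columns. We keep $\widetilde K$ implicit and obtain the weights with the preconditioner of [18].

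The results have limits. They assume exact arithmetic, and the logarithmic factors have not been optimized. Our bounds contain powers of $\log\kappa$, which those of [14] do not. SKIM assumes that the stream does not depend on its random choices, and it produces the dictionary only. We do not know whether its $d^3$ term can be lowered to $d^\omega$.

## A Concentration and proof of Proposition 1

We use the matrix Freedman inequality [19, Thm. 1.2], applied to both signs. Let $(D_k)$ be a martingale of symmetric $n\times n$ matrices with $D_0=0$, increments of norm at most $a$, and predictable quadratic variation $V_k$. Then

$$\mathbb P\big(\exists k:\ \|D_k\|\ge x,\ \|V_k\|\le v\big)\le2n\exp\Big(-\frac{x^2/2}{v+ax/3}\Big). \tag{5}$$

We also use the following form of the Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at most $\lambda$ exceeds $2\lambda+\ell$ with probability at most $e^{-\ell/3}$.

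Accuracy means that $\widehat C+\gamma I$ lies between $(1\pm\varepsilon)(C_n+\gamma I)$. Inverting gives the first two claims of Proposition 1, since

$$R=\gamma\Phi^\top(\widehat C+\gamma I)^{-1}\Phi,\qquad \Phi^\top(C_n+\gamma I)^{-1}\Phi=K(K+\gamma I)^{-1}.$$

For the last claim, let $v_i=(C_n+\gamma I)^{-1/2}\phi_i$ and let $\chi_i$ indicate that $i$ is kept. The independent centered matrices $(\chi_i/p_i-1)v_iv_i^\top$ have norm at most $1/q$ and second moment at most $v_iv_i^\top/q$. Since $\sum_iv_iv_i^\top\preceq I$, Eq. 5 applies with $a=v=1/q$ and $x=\varepsilon$. ∎

## B Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** *Pinning.* Draw $m$ independent uniform indices $j_1,\dots,j_m$, and regard $T$ as the first $r$ of them. Let $R^{(h)}$ be the residual of the list obtained by appending $j_1,\dots,j_h$ to $S$, with noise levels $u_{j_1},\dots,u_{j_h}$. The second form of Eq. 1 and the Woodbury identity give $R^{(r)}=R'$ and $0\preceq R^{(h)}\preceq R$. They also give, with $j=j_{h+1}$,

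$$R^{(h)}_{ii}-R^{(h+1)}_{ii}=\frac{(R^{(h)}_{ij})^2}{R^{(h)}_{jj}+u_j}\ge\frac{(R^{(h)}_{ij})^2}{2u_j}.$$

Take expectations and sum over $h=0,\dots,m-1$. The left side telescopes to at most $R_{ii}$. Since $j_{h+1}$ is uniform and independent of $R^{(h)}$, and $r$ is uniform and independent of the indices,

$$\mathbb E\sum_{j=1}^n\frac{(R'_{ij})^2}{u_j}\le\frac{2n}{m}R_{ii}.$$

The blocks are independent of the pins, and a given $j\ne i$ lies in $B(i)$ with probability at most $(m-1)/(n-1)\le m/n$. Therefore

$$\mathbb E\sum_{j\in B(i)\setminus\{i\}}\frac{(R'_{ij})^2}{u_j}\le2R_{ii}. \tag{6}$$

*Mean and variance.* Condition on the pins and blocks. The two terms in Eq. 4 are independent. The first is $(f^\top\xi)^2$ for a vector $f$ with $\|f\|^2=R_{ii}-R'_{ii}$. It has mean $R_{ii}-R'_{ii}$ and variance at most $2\|f\|^4\le2u_iR_{ii}$. The second equals

$$R'_{ii}+\sum_{j\in B(i)\setminus\{i\}}z_iz_j\sqrt{u_i/u_j}\,R'_{ij}.$$

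It has mean $R'_{ii}$, and its variance is $u_i$ times the sum in Eq. 6. Thus the conditional mean of $\overline X_i$ is always $R_{ii}$. Its unconditional variance is then the expectation of its conditional variance, which is at most $(2u_iR_{ii}+2u_iR_{ii})/k$.

*Time.* The matrices $(K_{SS}+\Lambda)^{-1}$, $G$, $F$, and the inverse in Eq. 1 for the extended list all have size at most $2m$. They cost $O(m^\omega)$. In each probe, the vector

$$R_{\cdot T}F\xi=K_{\cdot T}F\xi-K_{\cdot S}(K_{SS}+\Lambda)^{-1}K_{ST}F\xi$$

costs $O(nm)$. The second term of Eq. 4 needs one product with $R'_{BB}$ per block. By Eq. 3 for the extended list, each costs $O(m^2)$, and there are at most $2n/m$ blocks. ∎

**Proof of Theorem 1.** Take $k=\lceil16/\eta^2\rceil$ in Lemma 1. By Chebyshev's inequality, $|\overline X_i-R_{ii}|\le\eta\sqrt{u_iR_{ii}}$ with probability at least $3/4$. Let $\widehat R_i$ be the median of $O(\log(2n/\delta'))$ independent repetitions, each with new pins and blocks. With probability $1-\delta'$,

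$$|\widehat R_i-R_{ii}|\le\eta\sqrt{u_iR_{ii}}\qquad\text{for all }i. \tag{7}$$

Start with $u_i=K_{ii}$. By Eq. 1, $R_{ii}\le u_i\le\kappa_SR_{ii}$. With $\eta=1/2$, the right side of Eq. 7 is at most $R_{ii}/2+u_i/8$. Hence $u_i'=2\widehat R_i+u_i/4$ satisfies

$$R_{ii}\le u_i'\le3R_{ii}+u_i/2 .$$

After $\lceil\log_2\kappa_S\rceil$ such rounds, each with fresh randomness, $R_{ii}\le u_i\le7R_{ii}$. A last round with $\eta=\varepsilon/3$ gives the stated accuracy. Taking $\delta'$ to be $\delta$ divided by the number of rounds gives the stated probability and time. ∎

## C Proof of Theorem 2

Every random step below is run with failure probability $\delta$ divided by the number of steps, which is $O(\log\kappa)$.

**(1)** Let $\gamma_h=2^h\gamma$ for $h=\lceil\log_2\kappa\rceil,\dots,0$, and let $\tau_i(\gamma_h)$ be the RLS with regularizer $\gamma_h$. We maintain numbers $\overline\tau_i$ such that

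$$\tau_i(\gamma_h)\le\overline\tau_i\le18\,\tau_i(\gamma_h).$$

At the first level $\gamma_h\ge\operatorname{Tr}K$, so $\overline\tau_i=K_{ii}/\gamma_h$ works.

At a level $h\ge1$, sample with $p_i=\min\{1,q\overline\tau_i\}$ and $q=\widetilde O(1)$. By Proposition 1 and the Chernoff bound, the dictionary is $\frac12$-accurate for $\gamma_h$ and has $\widetilde O(d)$ points. Accuracy gives $\kappa_S=2+\operatorname{Tr}(\widehat C)/\gamma_h\le2n\kappa$. Theorem 1 with accuracy $1/2$ therefore takes $\widetilde O(nd+d^\omega)$ time and gives estimates

$$\widehat s_i\in\big[\tau_i(\gamma_h)/3,\ 3\tau_i(\gamma_h)\big].$$

Since $\tau_i(\gamma_h)\le\tau_i(\gamma_{h-1})\le2\tau_i(\gamma_h)$, setting $\overline\tau_i=6\widehat s_i$ restores the invariant at the next level. At level $0$, sample with $q=\widetilde O(\varepsilon^{-2})$, which takes $O(n)$ time.

**(2)** Compute an $(\varepsilon/4)$-accurate dictionary by (1), and apply Theorem 1 to it with accuracy $\varepsilon/4$. Proposition 1 gives the claim.

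**(3)** Take a $\frac12$-accurate dictionary and let $M=K_{SS}+\Lambda$. By the Woodbury identity, $\widetilde w=(y-K_{\cdot S}x^\star)/\mu$, where

$$Hx^\star=K_{S\cdot}\,y,\qquad H=K_{S\cdot}K_{\cdot S}+\mu M=\Phi_S^\top C_n\Phi_S+\mu M.$$

The preconditioner

$$\widehat H=K_{SS}\operatorname{diag}(\nu)K_{SS}+\mu M=\Phi_S^\top\widehat C\Phi_S+\mu M$$

can be formed and inverted in $\widetilde O(d^\omega)$ time. Accuracy and $\gamma\le\mu$ give

$$\pm(\widehat H-H)\preceq\tfrac12(K_{S\cdot}K_{\cdot S}+\gamma K_{SS})\preceq\tfrac12H.$$

So $\widehat H^{-1}H$ has its eigenvalues in $[2/3,2]$. The iteration $x\leftarrow x+\frac34\widehat H^{-1}(K_{S\cdot}y-Hx)$ thus at least halves the error in the $H$-norm, at cost $\widetilde O(nd)$ per step.

Start from $x=0$. Since $K_{S\cdot}K_{\cdot S}\preceq H$, we have $\|x^\star\|_H\le\|y\|$. After $k$ steps, $w=(y-K_{\cdot S}x)/\mu$ therefore satisfies

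$$\|w-\widetilde w\|\le2^{-k}\|y\|/\mu\le2^{-k}\kappa\|\widehat w\|.$$

Take $k=\lceil\log_2(\kappa/\varepsilon)\rceil$. Finally, $\widetilde w-\widehat w=(\widetilde K+\mu I)^{-1}(K-\widetilde K)\widehat w$ has norm at most $(2\gamma/\mu)\|\widehat w\|$.

**(4)** Here $\tau_i\le1/\gamma$. Keep each point with probability $p=\min\{1,q/\gamma\}$, where $q=\widetilde O(1)$, skipping geometrically distributed gaps. This gives a $\frac15$-accurate dictionary $S_0$ with $\widetilde O(1+n/\gamma)$ points. The effective dimension of $K_{S_0S_0}/p$ is $\sum_{j\in S_0}s_j/p\le2\sum_{j\in S_0}\tau_j/p$. The last sum has independent terms in $[0,1]$ and mean at most $d$, so it is $\widetilde O(d)$. Apply (1) to $K_{S_0S_0}/p$ with accuracy $1/5$, and multiply the resulting weights by $1/p$. The result is $\frac12$-accurate because $(6/5)^2\le3/2$ and $(4/5)^2\ge1/2$. ∎

## D Proofs of Lemma 2 and Theorem 3

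**Proof of Lemma 2.** Let $i$ maximize $A_{ii}$. The form $z^\top Az$ is the sum of $A_{ii}$, a nonnegative term not involving $z_i$, and a term that is odd in $z_i$. This proves the first claim. For the second, Hoeffding's inequality gives $\mathbb P(\langle z,v\rangle^2>2\ell)\le2e^{-\ell}$ for each unit vector $v$. Take a union bound over an eigenbasis of $A$. ∎

**Proof of Theorem 3.** Each bad event below has probability at most $\operatorname{poly}(n,\ell)\,e^{-\Omega(\ell)}$, so together they have probability at most $\delta$ when $c$ is large enough.

*Step 1: reduction to a sequential process.* A *flip* of point $j$ doubles $\nu_j$, and then sets it to zero if it exceeds $2^{g_j}$. Consider the following process, which uses the same variables $g_i$ as Alg. 1. At step $t$ it computes $s_t$ from $\mathcal I_{t-1}$, sets $\nu_t=1$, and flips $t$ as long as $0<q\nu_ts_t<1$. It inserts $t$ if $\nu_t>0$, which happens exactly when $q2^{g_t}s_t\ge1$. It then runs SHRINK.

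Alg. 1 tests at most $2n^2$ intervals. Call a test *positive* if some probe is at least one. By Lemma 2, we may assume that:

- every tested interval containing an index with $A_{ii}\ge1$ is positive;
- every positive interval $J$ has $\operatorname{Tr}A_{JJ}\ge1/(2\ell)$.

Tests of single points are exact. Hence SEARCH returns the first index with $A_{tt}\ge1$, if there is one. Rejected points do not change the dictionary, so Alg. 1 and the sequential process produce the same dictionaries. Steps 2 and 3 concern the sequential process.

*Step 2: accuracy.* Fix $t$. Let $\Sigma=C_t+\gamma I$ and $v_j=\Sigma^{-1/2}\phi_j$, so that $\|v_j\|^2=\tau_{t,j}$. Give weight one to the points $j\le t$ that have not yet arrived, and follow

$$D=\sum_{j\le t}(\nu_j-1)v_jv_j^\top$$

from flip to flip. Stop when $\|D\|\ge\varepsilon$ or when step $t$ ends. If $j$ is flipped at weight $2^h$, the earlier flips reveal only that $g_j\ge h$. The flip therefore adds $\pm2^hv_jv_j^\top$ with a fair sign, and $D$ is a martingale.

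Before stopping, the dictionary used to score the flipped point satisfies

$$\widehat C+\gamma I\preceq\sum_{j\le t}\nu_j\phi_j\phi_j^\top+\gamma I\preceq2\Sigma.$$

Hence $s_j\ge\tau_{t,j}/2$. A flip at weight $2^h$ thus requires both $h\le g_j$ and $2^h\tau_{t,j}<2/q$. The increments have norm at most $2/q$, and the predictable quadratic variation is dominated by

$$\sum_{j\le t}U_j,\qquad U_j=\Big(\sum_{0\le h\le g_j:\ 2^h\tau_{t,j}<2/q}4^h\Big)\tau_{t,j}\,v_jv_j^\top .$$

The matrices $U_j$ are independent. Summing geometric series gives $\|U_j\|\le6/q^2$ and $\mathbb EU_j\preceq(4/q)v_jv_j^\top$. Apply Eq. 5 to $\sum_j(U_j-\mathbb EU_j)$ with $a=6/q^2$, $v=24/q^3$ and $x=4/q$. It shows that $\|\sum_jU_j\|\le8/q$, except with probability $2ne^{-q/4}$.

Now apply Eq. 5 to the stopped martingale $D$ with $a=2/q$, $v=8/q$ and $x=\varepsilon$. The probability that $\|D\|$ reaches $\varepsilon$ is at most $2ne^{-q/4}+2ne^{-q\varepsilon^2/18}$. At the end of step $t$, $D=\Sigma^{-1/2}(\widehat C-C_t)\Sigma^{-1/2}$. A union bound over $t$ proves **(1)**.

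*Step 3: size.* Every $j\in\mathcal I_t$ has $q\nu_js_j\ge1$ and $\nu_j\le2^{g_j}$, and accuracy gives $s_j\le2\tau_{t,j}$. Hence $2^{g_j}\ge1/(2q\tau_{t,j})$. These are independent events of probability at most $2q\tau_{t,j}$. By the Chernoff bound, $|\mathcal I_t|\le4q\,d_{\rm eff}(\gamma)_t+\ell$ for all $t$. In particular, $b=O(m)$.

The algorithm caches the kernel matrix on $S\cup B$. Each point needs $O(m)$ evaluations when it enters the buffer, and moving it to $S$ needs none. This proves **(2)**.

*Step 4: the total mass of the tests.* Let $\sigma_t=\phi_t^\top(C_{t-1}+\gamma I)^{-1}\phi_t$. The matrix determinant lemma gives

$$\sum_t\min\{1,\sigma_t\}\le2\sum_t\ln(1+\sigma_t)=2\ln\det(I+K/\gamma)\le2d(1+\ln\kappa).$$

The last step applies $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$ to each eigenvalue of $K/\gamma$.

We may assume that all $g_t\le\ell$. By accuracy, the score of $t$ on arrival is at most $2\sigma_t$. Therefore

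$$\sum_t\min\{1,q2^{g_t}s_t\}\le\Xi:=\sum_t\min\{1,2q\sigma_t2^{\min\{g_t,\ell\}}\}.$$

The terms of $\Xi$ are independent and lie in $[0,1]$, and $\mathbb E\,2^{\min\{g_t,\ell\}}\le\ell+1$. The Chernoff bound gives $\Xi=\widetilde O(qd)=\widetilde O(m)$. In particular, there are $\widetilde O(m)$ insertions and $\widetilde O(m)$ flips inside SHRINK.

*Step 5: time.* We maintain the inverse of $M=K_{SS}+\Lambda$. Each insertion, doubling or deletion updates it in $O(m^2)$ time. Since $R_{SS}=\Lambda-\Lambda M^{-1}\Lambda$, we have $\nu_js_j=1-\Lambda_{jj}(M^{-1})_{jj}$ for $j\in S$. So the condition in SHRINK can be checked in $O(m)$ time. EXPAND and SHRINK cost $\widetilde O(m^3)$ in total.

By Eq. 3 and $|S|\le b$, one test costs $O(\ell b^2)$. Consider the first test of each search. If the buffer is full and the search returns nothing, $b$ points are discarded, so these tests cost $O(nm\ell)$ in total. There are at most $\Xi+1$ other searches.

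Every remaining test is one of the two children of a positive interval. A positive interval either contains the point returned by its search, or consists entirely of points that this search discards. There are $O(\Xi\log(2m))$ intervals of the first kind. Intervals of the second kind at a given depth are disjoint, also across searches. Each has trace at least $1/(2\ell)$, and each of its diagonal entries is $q2^{g_t}s_t<1$, where $s_t$ is the score on arrival. By Step 4, there are at most $2\ell\,\Xi$ of them at each of the $O(\log(2m))$ depths. All these tests together cost $\widetilde O(m^3)$, which proves **(3)**. ∎

## E Proof of Proposition 2

Given a graph on $N$ vertices, let $m=\max\{2,\lceil N^{1/(\omega-1)}\rceil\}$. Partition the vertices into $O(N/m)$ groups of size at most $m/2$. For each pair of groups, let $S$ be their union and $E$ the adjacency matrix induced on $S$. For each vertex $x$, let $a_x\in\{0,1\}^S$ indicate its neighbors in $S$, and let $e_x=a_x^\top Ea_x/2$ count the edges among them. The graph has a triangle exactly when $e_x\ge1$ for some $x$ and some pair of groups.

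Set $\theta=1/(100m^3)$ and $\gamma=\theta^2$. Use $S$ as a dictionary with unit weights, and add a separate point for each vertex $x$. Define

$$K_{SS}=(1-\gamma)I+\theta E,\qquad K_{Sx}=a_x,\qquad K_{xx}=\|a_x\|^2+4\theta^2m^3 .$$

These entries can be written down in $O(Nm)$ time. Let $M=K_{SS}+\gamma I=I+\theta E$. Since $\|E\|\le m$ and $M^{-1}=I-\theta E+\theta^2E^2M^{-1}$,

$$a_x^\top M^{-1}a_x=\|a_x\|^2-2\theta e_x+\zeta_x,\qquad0\le\zeta_x\le2\theta^2m^3 .$$

Moreover, $K_{SS}^{-1}-M^{-1}=\gamma K_{SS}^{-1}M^{-1}\preceq2\gamma I$, so $a_x^\top K_{SS}^{-1}a_x\le K_{xx}$. Setting $K_{xy}=a_x^\top K_{SS}^{-1}a_y$ for $x\ne y$ therefore completes $K$ to a PSD matrix, as the Schur complement of $K_{SS}$ is diagonal and nonnegative. The algorithm never reads these entries, so we need not compute them.

Finally,

$$\gamma s_x=\theta/25+2\theta e_x-\zeta_x,$$

which is at most $\theta/25$ if $e_x=0$ and at least $2\theta$ otherwise. A factor-two approximation separates the two cases. There are $O((N/m)^2)$ instances, each with $\kappa=\operatorname{poly}(N)$. With $\delta=1/\operatorname{poly}(N)$, each takes time $\widetilde O(Nm+m^\omega)=\widetilde O(Nm)$. The total is $\widetilde O(N^3/m)=\widetilde O(N^{3-1/(\omega-1)})$. ∎
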